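# What the Pseudo-Loss Error Guarantees: Ruling Out a Wrong Label at Nearly the Two-Class Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The boosting algorithm GrPloss minimizes the pseudo-loss error, which only asks that the true label score above the average. We ask what a small value of this error guarantees on new examples. Suppose that there are $k$ labels and that the score of each label comes from a $d$-dimensional function space. The pseudo-loss error has VC dimension $(k-1)d$, and its expected value can be of order $kd/N$, up to logarithms, when it vanishes on $N$ training examples. We show that the scores can nevertheless rule out a wrong label at a rate which does not depend on $k$. If a label is excluded with probability proportional to its deficit below the average, then the error satisfies the Vapnik–Chervonenkis inequality of a two-class problem of dimension $d$. No margin or norm condition is needed, and no other power of the deficit has this property. When the pseudo-loss error can be made zero, the minimax exclusion error is of exact order $\min\{1/k,\ d\ln k/N\}$, and a bagged version of GrPloss attains the rate $d\ln k/N$. This improves the best general bound for list learning by a factor of order $k/\ln k$.

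**Keywords:** boosting, multiclass, pseudo-loss error, list learning, sample complexity

## 1. Introduction

With many labels and weak base classifiers, it is often easier to discard a label than to find the right one. Eibl and Pfeiffer (2005) built their algorithm GrPloss around a performance measure of this modest kind, derived from the pseudo-loss of Freund and Schapire (1997). A classifier $f:X\times Y\to\mathbb R$ avoids a pseudo-loss error on the example $(x,y)$ if

$$f(x,y)>\frac1{|Y|-1}\sum_{y'\ne y}f(x,y').$$

They proved that this error decreases exponentially on the training set, and they named its loose connection to the expected error as a drawback. On the data set letter, for instance, GrPloss has a pseudo-loss error of 0.4% and a training error of 40%.

What such a classifier does promise is that labels below the average are wrong. This suggests the task of naming one wrong label for a new instance, which is list learning with lists of size $|Y|-1$ (Charikar and Pabbaraju, 2023). Discarding labels is also the basic step of the boosting methods of Cho and Libgober (2021) and Brukhim et al. (2023). How many examples are needed before the promise carries over to new data, and which label should be discarded?

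Let $k=|Y|$, and let each score function have $d$ parameters. The known tools charge for all $(k-1)d$ free parameters. This number is the VC dimension of the pseudo-loss error. Pabbaraju (2026) proved that list learning with error $\varepsilon$ and confidence $1-\delta$ needs $O((d_{\rm DS}+\ln(1/\delta))/\varepsilon)$ examples, where $d_{\rm DS}$ is the list DS dimension, and that this is optimal as a function of that dimension. For our task $d_{\rm DS}\ge(k-1)d$. Bounds with a milder dependence on $k$ are known under margin or norm conditions (Schapire et al., 1998; Lei et al., 2019), but a small pseudo-loss error implies neither condition.

We show that the right order is $d\ln k/\varepsilon$. In Section 2 we introduce the proportional rule and prove a deviation bound for it in which $k$ does not occur (Theorem 1). In Section 3 we combine this rule with bagging and obtain matching upper and lower bounds (Theorems 2 and 3). In Section 4 we show that the obvious alternatives, including the exclusion of the lowest-scoring label, lose a power of $k$ in the worst case (Theorem 4).

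We use the following notation. The training set $S$ consists of $N$ examples $z_i=(x_i,y_i)$ drawn independently from a distribution $P$ on $X\times Y$, where $Y=\{1,\dots,k\}$ and $k\ge2$. We fix a $d$-dimensional vector space $V$ of real functions on $X$ which contains the constants, and put

$$\mathcal F=\{f:X\times Y\to\mathbb R\ ;\ f(\cdot,y)\in V\text{ for all }y\}.$$

In the main example, $V$ is spanned by the indicators of the subsets produced by a finite family of splits, chosen before the data are seen. Every weighted vote of decision stumps on these splits lies in $\mathcal F$, however many rounds are used. The centered scores are $\bar f(x,y)=f(x,y)-\frac1k\sum_{y'}f(x,y')$, and

$$plerr(f):=\frac1N\sum_{i=1}^N I\big(\bar f(z_i)\le0\big).$$

Unlike Eibl and Pfeiffer we count ties as errors. Their bounds remain valid, since they are proved through the exponential loss. We write $a_+=\max(a,0)$, $a_-=\max(-a,0)$ and

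$$\lambda(n):=d\,\big(1+(\ln(n/d))_+\big),\qquad \Lambda(n,\delta):=\lambda(n)+\ln(1/\delta).$$

The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs. The letter $C$ denotes an absolute constant that may change from line to line, whereas $C_0,C_1\ge1$ are fixed absolute constants. We make the usual measurability assumptions, which hold automatically in the main example.

## 2. The Proportional Rule

This section shows that a suitable exclusion rule generalizes like a two-class classifier. In Section 2.1 we express the rule through threshold functions of single elements of $V$. In Section 2.2 we bound its correlation with random signs, and in Section 2.3 we pass to the expected error.

**Definition 1** *An exclusion rule is a function $q:X\times Y\to[0,1]$ with $\sum_yq(x,y)=1$. It excludes the label $y$ at $x$ with probability $q(x,y)$. Its expected and training exclusion errors are*

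$$exerr(q):=E_{(x,y)\sim P}\,q(x,y),\qquad exerr_S(q):=\frac1N\sum_{i=1}^Nq(z_i).$$

*The proportional rule of $f\in\mathcal F$ is*

$$q_f(x,y):=\frac{\bar f(x,y)_-}{\sum_{y'}\bar f(x,y')_-},$$

*with $q_f(x,y):=1/k$ if all scores at $x$ are equal.*

Blind guessing has exclusion error $1/k$. Since $q_f$ vanishes where $\bar f>0$, we have

$$exerr_S(q_f)\le plerr(f).\tag{1}$$

We need three standard facts. In the first and the third, $\mathcal A\subset\mathbb R^n$ is nonempty and bounded.

- **(F1)** If $\varphi$ is $L$-Lipschitz, then $E\sup_{a\in\mathcal A}\sum_i\sigma_i\varphi(a_i)\le L\,E\sup_{a\in\mathcal A}\sum_i\sigma_ia_i$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9).
- **(F2)** For all real $a_i$ and all $x_i\in X$, we have $E\sup_{w\in V}\sum_i\sigma_ia_iI(w(x_i)>0)\le C(d\sum_ia_i^2)^{1/2}$. The sets $\{w>0\}$ have VC dimension $d$, so this is Dudley's inequality with the covering bound for VC classes, applied to the measure with weights proportional to $a_i^2$ (Vershynin, 2018, Sections 8.1 and 8.3).
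- **(F3)** If $\|a\|_2\le R$ on $\mathcal A$, then $Z=\sup_{a\in\mathcal A}\sum_i\sigma_ia_i$ exceeds $EZ+R\sqrt{8\tau}$ with probability at most $e^{-\tau}$ (Boucheron et al., 2013, Theorem 6.10).

### 2.1 Reduction to Threshold Functions

For $g\in\mathcal F$ we define

$$v_g(x,y):=\frac{g(x,y)_-}{\|g(x,\cdot)\|_2}\in[0,1],\qquad 0/0:=0.$$

Multiplying the score of each label by its own constant does not lead out of $\mathcal F$. With random constants, this turns the proportional rule into an exact average of functions $v_g^2$. Stable variables and random rescaling are familiar from streaming algorithms (Indyk, 2006; Andoni et al., 2011), from which we borrow the idea.

**Lemma 1** *Let $f\in\mathcal F$, let $\xi_1,\dots,\xi_k$ be independent standard normal variables, and put $g(x,y):=\bar f(x,y)/|\xi_y|$. If the scores of $f$ at $x$ are not all equal, then*

$$E_\xi\,v_g(x,y)^2=\tfrac12\,q_f(x,y)\qquad\text{and}\qquad E_\xi\,v_g(x,y)^{3/2}\le\tfrac32\,q_f(x,y).$$

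**Proof.** Both sides vanish if $\bar f(x,y)\ge0$. Otherwise let $a=|\bar f(x,y)|$, $b=\sum_{y'\ne y}|\bar f(x,y')|$ and $\rho=a/b$. The centered scores sum to zero, so $b>0$ and $q_f(x,y)=2a/(a+b)=2\rho/(1+\rho)$.

A standard normal variable $\xi$ satisfies $E\exp(-s/\xi^2)=\exp(-\sqrt{2s})$ for $s\ge0$. Hence $\sum_{y'\ne y}g(x,y')^2$ has the law of $b^2/\xi^2$, and it is independent of $\xi_y$. It follows that $v=v_g(x,y)$ has the law of $\rho|\eta|/\sqrt{1+\rho^2\eta^2}$, where $\eta$ is standard Cauchy. Thus

$$Ev^2=1-\frac1\pi\int_{-\infty}^\infty\frac{d\eta}{(1+\eta^2)(1+\rho^2\eta^2)}=\frac{\rho}{1+\rho}.$$

Moreover $\Pr(v>s)\le\Pr(|\eta|>s/\rho)\le2\rho/(\pi s)$, which gives

$$Ev^{3/2}=\int_0^1\tfrac32\sqrt s\,\Pr(v>s)\,ds\le\min(1,2\rho)\le\frac{3\rho}{1+\rho}.\qquad\blacksquare$$

The second lemma removes $k$. It uses a random hyperplane in the space of score vectors, as in the rounding method of Goemans and Williamson (1995).

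**Lemma 2** *For all examples $z_1,\dots,z_n$, not necessarily distinct, and every $L$-Lipschitz function $\varphi$ on $[0,1]$,*

$$E\sup_{g\in\mathcal F}\sum_{i=1}^n\sigma_i\varphi(v_g(z_i))\le C_0L\sqrt{dn}.$$

**Proof.** For a standard normal vector $\zeta\in\mathbb R^k$ we have

$$\frac{g(x,y)}{\|g(x,\cdot)\|_2}=\sqrt{2\pi}\;E_\zeta\Big[\zeta_y\,I\Big(\sum_{y'}\zeta_{y'}g(x,y')>0\Big)\Big].$$

For fixed $\zeta$, the sum inside the indicator is an element of $V$. We apply (F1) to $a\mapsto\varphi(a_-)$, move $E_\zeta$ outside the supremum, and use (F2). This bounds the left side of the claim by

$$L\sqrt{2\pi}\,E_\zeta E_\sigma\sup_{w\in V}\sum_i\sigma_i\zeta_{y_i}I(w(x_i)>0)\le CL\,E_\zeta\Big(d\sum_i\zeta_{y_i}^2\Big)^{1/2}\le CL\sqrt{dn}.\qquad\blacksquare$$

### 2.2 A Relative Bound for Random Signs

Lemmas 1 and 2 give deviations of order $\sqrt{d/N}$. This is not enough, because the errors of interest are below $1/k$, and we would still need $N\ge k^2d$. We want a deviation that shrinks with the error itself. The theory of smooth losses (Srebro et al., 2010) provides such bounds at the price of a factor $\ln^3N$. For Section 3 we need the factor $\ln(N/d)$ instead. Like Høgsgaard (2026) in his margin bound for two-class votes, we exploit the fact that the Rademacher bound holds on every subset of the examples.

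Fix $z_1,\dots,z_n$ with $n\ge d$ and $\delta\in(0,1)$, and write $\Lambda=\Lambda(n,\delta)$. Let $\mathcal U\subset[0,1]^n$ be the set of all vectors $(v_g(z_i))_{i\le n}$ with $g\in\mathcal F$. For each scale $\gamma=2^{-l}$, $l=1,2,\dots$, we define

$$\varphi_\gamma(a):=\min(a^2,4\gamma^2)-\min(a^2,\gamma^2),\qquad\psi_\gamma(a):=\min\big(1,(2a/\gamma-1)_+\big).$$

The function $\varphi_\gamma$ is $4\gamma$-Lipschitz, takes values in $[0,3\gamma^2]$ and vanishes on $[0,\gamma]$. Also $\sum_\gamma\varphi_\gamma(a)=a^2$ on $[0,1]$. The function $\psi_\gamma$ is $(2/\gamma)$-Lipschitz, vanishes on $[0,\gamma/2]$ and equals 1 on $[\gamma,1]$. Finally we put

$$m=m_\gamma:=\lceil256\,C_0^2d/\gamma^2\rceil,\qquad J:=\lceil\log_2(n/d)\rceil.$$

**(i) Small representative sets.** Every $B\subset\{1,\dots,n\}$ has a subset $G$ with $|G|\le m$ such that

$$v\in\mathcal U\text{ and }v\ge\gamma\text{ on }G\quad\Longrightarrow\quad\sum_{i\in B}\big(1-\psi_\gamma(v_i)\big)\le\frac{|B|}4.\tag{2}$$

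This is trivial for empty $B$. Otherwise draw $i_1,\dots,i_m$ independently and uniformly from $B$. Symmetrization and Lemma 2 give

$$E\sup_{v\in\mathcal U}\Big(\frac1m\sum_{j=1}^m\psi_\gamma(v_{i_j})-\frac1{|B|}\sum_{i\in B}\psi_\gamma(v_i)\Big)\le\frac{4C_0}\gamma\sqrt{\frac dm}\le\frac14.$$

We take $G=\{i_1,\dots,i_m\}$ for an outcome where the supremum is at most $1/4$.

**(ii) Sets determined by few indices.** We say that $G$ *certifies* a set $M\subset\{1,\dots,n\}$ if

$$\sum_{i\in M}\psi_\gamma(v_i)\ge|M|/2\quad\text{for all }v\in\mathcal U\text{ with }v\ge\gamma\text{ on }G.$$

This property persists when $G$ is enlarged. To each sequence $(G_1,\dots,G_j)$ of index sets of size at most $m$ we assign a set $M(G_1,\dots,G_j)$. The empty sequence gets the empty set. Recursively, $M(G_1,\dots,G_j)$ is an inclusion-maximal set that contains $M(G_1,\dots,G_{j-1})$ and is certified by $G_1\cup\dots\cup G_j$. These choices are made once, independently of the signs $\sigma_i$.

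**(iii) Covering the large coordinates.** Let $v\in\mathcal U$, $A=\{i;\ v_i>\gamma\}$ and $s=|\{i;\ v_i>\gamma/2\}|$. Starting from $M_0=\emptyset$, we put $B_j=A\setminus M_{j-1}$, choose $G_j\subset B_j$ by (i), and put $M_j=M(G_1,\dots,G_j)$. We claim that

$$|M_j|\le2s\qquad\text{and}\qquad|B_j|\le2^{1-j}s.\tag{3}$$

Since $v\ge\gamma$ on every $G_j$, certification gives $|M_j|\le2\sum_i\psi_\gamma(v_i)\le2s$. For the second bound it suffices to show $|B_{j+1}|\le|B_j|/2$. Suppose not. By (2), every $v'\in\mathcal U$ with $v'\ge\gamma$ on $G_1\cup\dots\cup G_j$ then satisfies

$$\sum_{i\in B_{j+1}}\psi_\gamma(v'_i)\ge|B_{j+1}|-\frac{|B_j|}4\ge\frac{|B_{j+1}|}2.$$

So the disjoint union $M_j\cup B_{j+1}$ is certified, which contradicts the maximality of $M_j$.

**(iv) Union bound.** Consider a scale $\gamma=2^{-l}$, integers $1\le s\le n$ and $1\le j\le J$, and a sequence $(G_1,\dots,G_j)$ as in (ii). Put $\Delta=M(G_1,\dots,G_j)\setminus M(G_1,\dots,G_{j-1})$. Let $Z$ be the supremum of $\sum_{i\in\Delta}\sigma_i\varphi_\gamma(v_i)$ over those $v\in\mathcal U$ which exceed $\gamma$ in at most $2^{1-j}s$ coordinates of $\Delta$. The zero vector is one of them.

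Lemma 2 gives $EZ\le4C_0\gamma\sqrt{d|\Delta|}$. We use (F3) with $R=3\gamma^2\sqrt{2^{1-j}s}$ and

$$\tau=jm\ln(en/d)+\ln n+(j+l)\ln2+\ln(2/\delta).$$

Because $\ln n\le\lambda(n)$ and $l\le\gamma^{-2}$, we have $\tau\le Cj\Lambda/\gamma^2$. Because $m\ge d$, there are at most $(en/d)^{jm}$ sequences of length $j$. The failure probabilities therefore sum to at most $\sum_{j,l}2^{-j-l}\delta/2\le\delta/2$. Outside this event,

$$Z\le4C_0\gamma\sqrt{d|\Delta|}+C\gamma\sqrt{j2^{-j}s\Lambda}\tag{4}$$

holds for all choices at once.

**(v) Summation.** Assume (4), take $v\in\mathcal U$ and a scale $\gamma$, and use $s$ and the sets from (iii). Outside $M_J$, only the coordinates in $B_{J+1}$ contribute to $\sum_i\sigma_i\varphi_\gamma(v_i)$. By (3) there are at most $\min(s,d)$ of them. The sets $\Delta_j=M_j\setminus M_{j-1}$ are disjoint, so $\sum_{j\le J}\sqrt{|\Delta_j|}\le\sqrt{2sJ}$. The coordinates of $\Delta_j$ in which $v$ exceeds $\gamma$ lie in $B_j$, so (4) applies to each $\Delta_j$. With $dJ\le2\Lambda$ we obtain

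$$\sum_i\sigma_i\varphi_\gamma(v_i)\le4C_0\gamma\sqrt{2sdJ}+C\gamma\sqrt{s\Lambda}+3\gamma^2\min(s,d)\le C\gamma\sqrt{s\Lambda}.$$

This is trivially true for $s=0$ as well. Now $s\le(2/\gamma)^{3/2}\sum_iv_i^{3/2}$, so the right side is at most $C\gamma^{1/4}(\Lambda\sum_iv_i^{3/2})^{1/2}$. We sum over the scales and repeat the argument with $-\sigma$. With probability at least $1-\delta$,

$$\Big|\sum_i\sigma_iv_g(z_i)^2\Big|\le C\Big(\Lambda\sum_iv_g(z_i)^{3/2}\Big)^{1/2}\quad\text{for all }g\in\mathcal F.\tag{5}$$

**(vi) Return to the proportional rule.** Suppose first that there is no $x_i$ at which all scores of $f$ are equal. We insert the random $g$ of Lemma 1 into (5) and take expectations over $\xi$. Jensen's inequality gives

$$\Big|\sum_i\sigma_iq_f(z_i)\Big|\le C_1\Big(\Lambda(n,\delta)\sum_iq_f(z_i)\Big)^{1/2}.\tag{6}$$

For general $f$, apply (6) to $f(x,y)-\theta I(y=b)$, where $b\in Y$ and $\theta>0$ is small. As $\theta\to0$, its proportional rule tends to $I(y=b)$ where the scores of $f$ are all equal, and to $q_f$ elsewhere. The mean of these limits over $b$ is $q_f$, so (6) follows from the concavity of the square root.

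For $n<d$, inequality (6) holds for all signs, because $\sum_iq_f(z_i)\le n\le\Lambda$. We have thus proved the following.

**Lemma 3** *For all examples $z_1,\dots,z_n$ and all $\delta\in(0,1)$, with probability at least $1-\delta$ over the signs, inequality (6) holds for all $f\in\mathcal F$.*

### 2.3 Bound on the Exclusion Error

**Theorem 1** *For every $k\ge2$, every distribution $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ all $f\in\mathcal F$ satisfy*

$$\Big|\sqrt{exerr(q_f)}-\sqrt{exerr_S(q_f)}\Big|\le C\sqrt{\frac{\Lambda(N,\delta)}N}.$$

*In particular,*

$$exerr(q_f)\le plerr(f)+C\sqrt{plerr(f)\,\frac{\Lambda(N,\delta)}N}+C\,\frac{\Lambda(N,\delta)}N.\tag{7}$$

**Proof.** Let $S'=(z'_1,\dots,z'_N)$ be an independent second sample. For fixed $f$, the variance of $exerr_{S'}(q_f)$ is at most $exerr(q_f)/N$. By Chebyshev's inequality, with probability at least $1/2$,

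$$\Big|\sqrt{exerr_{S'}(q_f)}-\sqrt{exerr(q_f)}\Big|\le\sqrt{2/N}.$$

So the probability that the deviation in the theorem exceeds $\beta+\sqrt{2/N}$ for some $f$ is at most

$$2\Pr\Big(\exists f:\ \big|\sqrt{exerr_S(q_f)}-\sqrt{exerr_{S'}(q_f)}\big|>\beta\Big).\tag{8}$$

Exchanging $z_i$ and $z'_i$ whenever $\sigma_i=-1$ preserves the joint law of the samples. The two empirical errors $a,b$ after the exchange satisfy

$$N(a-b)=\sum_i\sigma_i\big(q_f(z_i)-q_f(z'_i)\big),\qquad N(a+b)=\sum_i\big(q_f(z_i)+q_f(z'_i)\big).$$

We apply Lemma 3 to $S$ and to $S'$, each with $\delta/4$. With probability at least $1-\delta/2$, all $f$ then satisfy $|a-b|\le\beta\sqrt{a+b}$, where $\beta=C_1\sqrt{2\Lambda(N,\delta/4)/N}$. This implies $|\sqrt a-\sqrt b|\le\beta$, so (8) is at most $\delta$. The first claim follows, and (7) follows from it and (1). ■

Remarks: 1.) For $k=2$, $q_f$ is the indicator of a misclassification, with value $1/2$ at ties. Theorem 1 is then the relative deviation inequality of Vapnik and Chervonenkis for linear classifiers. So that inequality persists for any number of labels, with an absolute constant.

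2.) The theorem also covers the algorithm BoostMA of Eibl and Pfeiffer (2005) with decision stumps. Its threshold is at least $1/k$, so by their Equation (22) the maxlabel error, with ties counted as errors, is at least $plerr$. It may therefore replace $plerr$ in (7).

## 3. Algorithm BagPloss

We now turn to distributions for which the pseudo-loss error can vanish. Theorem 1 then gives the rate $d\ln(N/d)/N$. We first check that GrPloss finds a suitable classifier. Then we replace $\ln(N/d)$ by $\ln k$ and show that no further improvement is possible.

### 3.1 Weakly Separable Data

**Definition 2** *A distribution $P$ is weakly separable if some $f\in\mathcal F$ satisfies $\bar f(x,y)>0$ almost surely.*

In the main example, let $\Phi(x)$ be the vector of the indicators of all subsets produced by the splits. We run GrPloss by reweighting. A stump $h$ predicts the weighted label proportions in each of its two subsets, and the uniform distribution in a subset of weight zero. Given the weights $D$, we choose the split that maximizes $r=\sum_iD(i)h(z_i)$. If $r=1$, we stop and return this stump.

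**Lemma 4** *For a nonempty training set, the following are equivalent:*

*(a) Some $f\in\mathcal F$ has $plerr(f)=0$.*

*(b) The convex hulls of the $k$ sets $\{\Phi(x_i);\ y_i=y\}$ have no common point.*

*(c) GrPloss reaches $plerr=0$ after finitely many rounds.*

The equivalence of (a) and (b) is the familiar separation criterion for several convex sets. Any $k-1$ of the classes may overlap.

**Proof.** Under (a), the centered scores can be written as affine functions of $\Phi$ which sum to zero identically. The function of label $y$ is positive on the hull of class $y$, which gives (b).

Assume (b). For a split into $E_1,E_2$, let $D(E_j,y)$ be the weight of label $y$ in $E_j$. Then

$$r=\sum_{j=1}^2\sum_y\frac{D(E_j,y)^2}{D(E_j)}\ge\frac1k,$$

with equality only if $D(E_j,y)=D(E_j)/k$ for all $j$ and $y$. If equality held for every split, all classes would have weight $1/k$ and the same weighted mean of $\Phi$, contrary to (b). The best $r$ is a continuous function of $D$ on the closed simplex, so it is at least $1/k+\theta$ for some $\theta>0$. Theorem 2 of Eibl and Pfeiffer (2005) states that $plerr\le e^{-\theta^2T/2}$ after $T$ rounds if $U=(kr-1)/(k-1)\ge\theta$ in each round. This gives (c), which clearly implies (a). ■

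For a general space $V$, linear programming can take the place of GrPloss. Below we only use that the output is a fixed function of the training set, lies in $\mathcal F$ and has $plerr=0$.

### 3.2 Upper Bound

The algorithm BagPloss is shown in Figure 1. Bagging (Breiman, 1996) is known to remove the logarithm in two-class learning (Larsen, 2023). We bound the error on the set of frequently missed examples, as do Aden-Ali et al. (2024), in the leave-one-out form used by Montasser (2026) and by Hanneke and Shaeiri (2026). A majority vote is not available here, since different runs may exclude different labels. We truncate at $1/(2k)$ instead.

---

**Input:** training set $S$ of size $N$; put $L:=\lceil12k\ln(N+1)\rceil$.

**For** $\ell=1,\dots,L$:

- Keep each example of $S$ independently with probability $1/2$.
- Run GrPloss on the kept examples until their pseudo-loss error is zero. Call the result $f_\ell$, with $f_\ell=0$ if no example was kept.

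**Output:** with $\bar q:=\frac1L\sum_\ell q_{f_\ell}$, the rule

$$\hat q(x,y):=\frac{\big(\bar q(x,y)-\frac1{2k}\big)_+}{\sum_{y'}\big(\bar q(x,y')-\frac1{2k}\big)_+}.$$

---

Figure 1: Algorithm BagPloss

The denominator is at least $1/2$. Hence $\hat q\le2\bar q$, and $\hat q=0$ where $\bar q\le1/(2k)$.

**(i) Leaving one example out.** Let $P$ be weakly separable and draw $z_1,\dots,z_{N+1}$. Let $\hat q^{\,i}$ be the output of BagPloss on all examples except $z_i$. Then

$$E\,exerr(\hat q)=\frac1{N+1}\,E\sum_{i=1}^{N+1}\hat q^{\,i}(z_i).\tag{9}$$

From now on the examples are fixed. For $K\subset\{1,\dots,N+1\}$, let $f_K$ be the output of GrPloss on the examples with indices in $K$. For a uniformly random $K$ we define

$$p_i:=E\big[q_{f_K}(z_i)\mid i\notin K\big]=2\,E\,q_{f_K}(z_i).$$

The equality holds because $q_{f_K}(z_i)=0$ for $i\in K$. In the run without $z_i$, the value $\bar q(z_i)$ is a mean of $L$ independent variables in $[0,1]$ with expectation $p_i$.

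**(ii) The sum of the $p_i$ over a fixed set.** Let $R$ be a nonempty set of indices. Put $\sigma_i=-1$ for $i\in K$ and $\sigma_i=1$ otherwise. Then

$$W:=\sum_{i\in R}q_{f_K}(z_i)=\sum_{i\in R}\sigma_iq_{f_K}(z_i).$$

Lemma 3, applied to the examples in $R$ alone, shows that $W\le C_1^2\Lambda(|R|,\delta)$ with probability at least $1-\delta$, for every $\delta$. Integration gives $EW\le C_1^2(\lambda(|R|)+1)$, and therefore

$$\sum_{i\in R}p_i\le4C_1^2\,\lambda(|R|).\tag{10}$$

**(iii) Examples with large $p_i$.** We take $R=\{i;\ p_i>1/(4k)\}$, which does not depend on $K$. Put $\rho=|R|/d$. If $\rho\ge1$, then (10) gives

$$\frac\rho{4k}\le4C_1^2(1+\ln\rho)\le8C_1^2\sqrt\rho.$$

So in any case $\rho\le(32C_1^2k)^2$. A second use of (10) yields

$$\sum_{i\in R}E\,\hat q^{\,i}(z_i)\le2\sum_{i\in R}p_i\le Cd\ln k.$$

**(iv) The other examples.** For $i\notin R$, the Chernoff bound shows that $\bar q(z_i)>1/(2k)$ has probability at most $e^{-L/(12k)}\le1/(N+1)$. Together these examples contribute at most 1 to the expected sum in (9).

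Inserting (iii) and (iv) into (9) proves the upper bound.

**Theorem 2** *For every weakly separable distribution, the output of BagPloss satisfies*

$$E\,exerr(\hat q)\le C\,\frac{d\ln k}N.$$

### 3.3 Lower Bound

The matching bound holds for every space $V$ with $d\ge2$.

**(i) The distributions.** Choose instances $x^0,\dots,x^{d-1}$ on which the functions of $V$ take arbitrary values. Put

$$\mu:=\min\Big\{\frac1{dk},\ \frac{\ln k}{2N}\Big\}.$$

For $j=1,\dots,d-1$, draw a hidden label $b_j$ uniformly and independently. Give mass $\mu$ to each example $(x^j,y)$ with $j\ge1$ and $y\ne b_j$. The remaining mass goes to $(x^0,1)$. With $b_0=2$, the scores $f(x^j,y)=-I(y=b_j)$ show that this distribution is weakly separable.

**(ii) The error at one instance.** Let $W_j$ be the number of labels other than $b_j$ which do not occur with $x^j$ in $S$. Given $S$, the label $b_j$ is uniform on the $W_j+1$ labels not seen with $x^j$. A rule $q$ has error $\mu(1-q(x^j,b_j))$ at $x^j$. For any rule computed from $S$, the conditional expectation of this error is at least $\mu/2$ when $W_j\ge1$.

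**(iii) Unseen labels.** Since $\mu\le1/4$, we have

$$EW_j=(k-1)(1-\mu)^N\ge(k-1)e^{-2\mu N}\ge\tfrac12.$$

From $1-2\mu\le(1-\mu)^2$ we get $E[W_j^2]\le EW_j+(EW_j)^2$. Hence $\Pr(W_j\ge1)\ge(EW_j)^2/E[W_j^2]\ge1/3$. Averaged over the hidden labels, the expected error is at least $(d-1)\mu/6\ge d\mu/12$. Some choice of the hidden labels does at least as badly as this average.

**Theorem 3** *Let $d\ge2$. For every $N$ and every randomized algorithm that computes an exclusion rule $q$ from $N$ examples, there is a weakly separable distribution with*

$$E\,exerr(q)\ge\frac1{24}\min\Big\{\frac1k,\ \frac{d\ln k}N\Big\}.$$

*Blind guessing and Theorem 2 match this up to an absolute constant. In particular, for $\varepsilon<1/(24k)$, the number of examples needed for expected exclusion error $\varepsilon$ is $\Theta(d\ln k/\varepsilon)$.*

Remarks: 1.) Take $k-1$ copies of each of $x^0,\dots,x^{d-1}$. Every labeling of these $(k-1)d$ instances misses a label at each $x^j$, so it can be fitted with $plerr=0$. This is why the DS dimension for lists of size $k-1$ is at least $(k-1)d$. There is no conflict with the lower bound of Pabbaraju (2026), which concerns the worst class of a given dimension.

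2.) The rule can be made deterministic at prediction time. Draw one uniform $\omega\in(0,1)$ after training, and exclude the first $y$ with $\sum_{y'\le y}\hat q(x,y')\ge\omega$. The expected error is unchanged.

## 4. Comparison of Exclusion Rules

It may seem better to exclude the label with the lowest score, or simpler to pick any label below the average. Both rules belong to one family. For $p\in[0,\infty]$, let $q_f^{(p)}(x,\cdot)$ be proportional to $q_f(x,\cdot)^p$. For $p=0$ this means the uniform distribution on the support of $q_f(x,\cdot)$, and for $p=\infty$ the uniform distribution on the labels with the lowest score. We put

$$\kappa=\kappa(p):=1-\min(p,1/p).$$

This exponent is 1 at both ends of the family and vanishes only for $p=1$.

**Theorem 4** *(a) For every $P$, with probability at least $1-\delta$, all $f\in\mathcal F$ with $plerr(f)=0$ and all $p$ satisfy*

$$exerr\big(q_f^{(p)}\big)\le C\,k^{\kappa(p)}\,\frac{\Lambda(N,\delta)}N.$$

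*(b) Let $p\in[0,\infty]$, $k\ge4$, $d\ge\log_2k$ and $N\ge kd$. There are a space $V$ of dimension at most $d$ generated by stumps on binary attributes, a weakly separable $P$, and classifiers $f_S\in\mathcal F$ with $plerr(f_S)=0$, such that*

$$E\,exerr\big(q_{f_S}^{(p)}\big)\ge\frac{k^{\kappa(p)}}{256\log_2^2k}\cdot\frac dN.$$

Part (b) concerns the worst classifier with $plerr=0$, and we do not claim that GrPloss produces it. For $p=0$ it also shows that the expected pseudo-loss error can be of order $kd/(N\ln^2k)$.

**Proof.** (i) Upper bounds. For $p\ge1$ we have

$$q_f^{(p)}(x,y)\le\frac{q_f(x,y)}{\|q_f(x,\cdot)\|_p}\le k^{1-1/p}q_f(x,y),$$

and Theorem 1 applies. For $p<1$, with the convention $0^0=0$ for the values of $q_f$, we have $\sum_yq_f(x,y)^p\ge1$ and hence $q_f^{(p)}\le q_f^p$. Hölder's inequality gives

$$exerr\big(q_f^{(p)}\big)\le exerr(q_f)^p\;P(\bar f\le0)^{1-p},$$

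where the first factor is omitted for $p=0$. The functions $\bar f$ form a vector space of dimension $(k-1)d$. The bound for consistent hypotheses (Blumer et al., 1989) therefore gives $P(\bar f\le0)\le Ck\Lambda(N,\delta)/N$ for all $f$ with $plerr(f)=0$, with probability at least $1-\delta/2$. Together with Theorem 1 for $\delta/2$, this proves (a).

(ii) Construction for (b). Let $b\ge1$ be an integer with $b+1\le\log_2k$, to be chosen below. Put

$$m=2^b,\qquad a=2mb,\qquad n=\Big\lfloor\frac d{b+1}\Big\rfloor\ge\frac d{2\log_2k}.$$

The instances are the pairs $(j,w)\in\{1,\dots,n\}\times\{0,1\}^b$. The attributes are $I(j=j_0)$ and $I(j=j_0)w_\ell$ for $j_0\le n$ and $\ell\le b$. So $V$ consists of the functions which are affine in $w$ for each $j$.

There are $m$ rare labels, which we identify with the elements of $\{0,1\}^b$, one common label, and $\nu=k-m-1\ge1$ labels that never occur. Each rare example $((j,w),w)$ has mass $1/(2N)$. These masses sum to at most $1/2$, and the rest is spread over the examples with the common label.

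The classifier $f_S$ has the following scores at $(j,w)$.

- A rare label $y$ gets 1 if $((j,y),y)$ occurs in $S$, and $2\|w-y\|_1-1$ otherwise. Both are affine in $w$ on $\{0,1\}^b$.
- The $\nu$ unused labels get nonpositive constants with sum $-a$.
- The common label gets the score which makes the total zero.

The scores of the rare labels sum to at most $m(2b-1)<a$, so the common label has a positive score. Thus $plerr(f_S)=0$. Giving every rare label the score 1 shows that $P$ is weakly separable.

At a rare example that is missing from $S$, the true label has deficit 1, and the only other deficits are those of the unused labels. Let $s$ be the probability that the true label is excluded there. Each rare example is missing with probability at least $1/2$, so

$$E\,exerr\big(q_{f_S}^{(p)}\big)\ge\frac{nms}{4N}.$$

It remains to achieve $ms\ge k^\kappa/(32\log_2k)$.

(iii) The case $p\le1$. Take $b=\lfloor\log_2k\rfloor-1$, so that $m>k/4$, and give the whole deficit $a$ to one unused label. Then $s=1/(1+a^p)\ge m^{-p}/(4b)$, and $ms\ge k^{1-p}/(16\log_2k)$.

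(iv) The case $p>1$. If $(k/4)^\kappa\le4$, then $k^\kappa\le16$. In this case (b) follows from Theorem 3, applied to the rule $q_f^{(p)}$ of the output of GrPloss, on $d$ instances with their indicators as attributes.

Otherwise let $b\ge1$ be the largest integer with $2^{b+1}b<(k/4)^\kappa$. Then $m<k/8$ and $\nu\ge k/4$, so $a<\nu^\kappa$. Give each unused label the deficit $a/\nu$. For finite $p$ we get $s=1/(1+\nu^{1-p}a^p)\ge1/2$. For $p=\infty$ we have $a/\nu<1$ and $s=1$. The maximality of $b$ gives $4m(b+1)\ge(k/4)^\kappa$, so $m\ge k^\kappa/(16\log_2k)$, as required. ■

## 5. Conclusion

A small pseudo-loss error on the training set allows a wrong label to be ruled out on new examples. The deviation bound for this task is that of a two-class problem, although the classifier has $k-1$ times as many parameters. Among all powers of the deficit, only the first gives a bound free of $k$. For weakly separable distributions, BagPloss attains the optimal sample size $\Theta(d\ln k/\varepsilon)$, where dimension-based bounds give $kd/\varepsilon$.

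Our results assume a score space fixed in advance, so continuous attributes have to be binned beforehand. The constants have not been optimized. We also make no claim about the error of the top-scoring label, which weak separability does not control.
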